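# A SHORT PROOF OF THE GAUSSIAN APPROXIMATION FOR THE DISTRIBUTION OF FUNCTIONAL PRINCIPAL COMPONENT SCORES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai and Hu (2026) established Gaussian approximations for the estimated distribution functions of independent functional principal component scores of densely observed curves. This paper gives a short proof based on one dimension-free inequality, which handles eigenfunction estimation, discretization and measurement error together. Their theorems for a fixed component follow in full, under weaker moment, kernel and bandwidth conditions. Their theorem for a diverging number of components follows under three provisos. The eigengaps must be bounded from below at a subpolynomial rate. The Kolmogorov–Smirnov statistic needs a centering condition, which is automatic for B-splines. The smoothed Cramér–von Mises statistic needs a negligible integrated bias. Counterexamples show that the theorem is false if any one proviso is omitted.

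*Key words and phrases:* Contraction inequality, Empirical process, Functional principal component scores, Gaussian approximation, Goodness of fit tests.

## 1. Introduction

Functional principal component (FPC) analysis reduces a random curve to a sequence of scalar scores; see Bosq (2000). Inference on the cumulative distribution function (CDF) of a score is delicate, because the curves are projected on a direction estimated from the same curves. Cai and Hu (2026) study this problem in the model

$$Y_{ij}=\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad \eta_i=m+\chi_i,\qquad \chi_i=\sum_{k\ge1}\xi_{ik}\phi_k, \tag{1.1}$$

for $1\le i\le n$ and $1\le j\le N$. The curves $\eta_i$ on $[0,1]$ are i.i.d., with mean $m$ and covariance function $G$. The eigenvalues of $G$ are $\lambda_1>\lambda_2>\cdots>0$, its orthonormal eigenfunctions are $\psi_k$, and $\phi_k=\lambda_k^{1/2}\psi_k$. The scores $\xi_{ik}$ and errors $\varepsilon_{ij}$ have mean zero and variance one, and $\sigma$ is bounded. The $k$th score has CDF $F_k$ and density $f_k$.

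Their main result is a Gaussian approximation for the estimated CDFs. Their Theorems 1 and 3 state it for a fixed component. Their Theorem 4 states it for Kolmogorov–Smirnov (KS) and Cramér–von Mises (CVM) tests of

$$H_0:\ F_k=F_k^*,\quad 1\le k\le\kappa_n, \tag{1.2}$$

where $\kappa_n$ may diverge. They proceed in stages: a kernel estimator based on complete curves is expanded, then compared with the feasible kernel estimator, and then with the nonsmooth estimator. We cite the accepted version, SS-2023-0246. We have not seen the supplement containing its proofs and know of no other proof, so comparisons refer to the route and assumptions in the main text.

The present proof starts from an exact identity for the feasible scores,

$$\widehat\xi_{ik}=\frac{\xi_{ik}+\langle v,W_i\rangle-t}{s}.$$

Here $s$ and $t$ are a random scale and location. The $W_i$ are i.i.d., centered, independent of the $k$th scores and of size about $n^{-1/2}$. Lemma S.1 shows that $\langle v,W_i\rangle$ moves the empirical CDF by at most about $n^{-5/9}$, uniformly over $v$ in a ball of any dimension. Only a location–scale problem remains. No expansion of the estimated eigenfunctions, truncation of the series (1.1), entropy bound or intermediate estimator is needed, and the kernel is never differentiated.

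Two further observations shorten the treatment of the tests. The $L^2$ approximation follows from the uniform one through $\|g\|_2^2\le\|g\|_\infty\|g\|_1$. A single concavity argument gives anti-concentration for both statistics.

The ingredients have a long history. Location–scale corrections to empirical processes appear in Durbin (1973), Burke et al. (1979) and Neumeyer and Van Keilegom (2010). Replacing an estimated function by a supremum over a class is standard; see van der Vaart and Wellner (2007). The combination of a ramp function with the contraction inequality comes from margin bounds in classification; see Koltchinskii and Panchenko (2002). The coupling is that of Brillinger (1969). The uniform eigenfunction bound follows Li and Hsing (2010) and Holzmann and Wilk (2026). Concavity is a classical tool for the laws of Gaussian norms; see Borell (1974) and Hoffmann-Jørgensen et al. (1979). Our contribution is the reduction above, the localized inequality that completes it, and the counterexamples.

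Section 2 defines the estimators and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the Supplementary Material, which is included below.

## 2. Methodology

### 2.1 Estimators and test statistics

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, and $\langle g_1,g_2\rangle_N=N^{-1}\sum_jg_1(j/N)g_2(j/N)$. We regard $Y_i$ and $\varepsilon_i$ as functions on the grid. A bar denotes an average over $i$.

Let $\widetilde m,\widetilde G$ be the sample mean and covariance, with divisor $n$, of the curves $\eta_i$. Let $\widehat m,\widehat G$ be those of pre-smoothed curves $\widehat\eta_i$. The corresponding eigenpairs are $(\widetilde\lambda_k,\widetilde\psi_k)$ and $(\widehat\lambda_k,\widehat\psi_k)$, with signs chosen so that the inner products with $\psi_k$ are nonnegative. The infeasible and feasible scores are

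$$\widetilde\xi_{ik}=\widetilde\lambda_k^{-1/2}\langle\eta_i-\widetilde m,\widetilde\psi_k\rangle,\qquad \widehat\xi_{ik}=\widehat\lambda_k^{-1/2}\langle Y_i-\widehat m,\widehat\psi_k\rangle_N .$$

Their empirical CDFs are $\widetilde F^\dagger_{nk}$ and $\widehat F^\dagger_{nk}$. With $K_h*g(x)=\int g(x-hu)K(u)\,du$, the kernel estimators are

$$\widetilde F_{nk}=K_h*\widetilde F^\dagger_{nk},\qquad \widehat F_{nk}=K_h*\widehat F^\dagger_{nk}.$$

We allow $h=0$, so every result below includes the nonsmooth estimators. The statistics for (1.2) are

$$S_n=\max_{k\le\kappa_n}\sqrt n\,\|\widehat F_{nk}-F_k^*\|_\infty,\qquad V_n=n\sum_{k\le\kappa_n}\widehat\lambda_k\|\widehat F_{nk}-F_k^*\|_2^2,$$

where $\|\cdot\|_p$ always refers to Lebesgue measure.

### 2.2 The mean of the estimated scores

The infeasible scores average to zero. The feasible scores average to

$$\widehat\mu_k=\widehat\lambda_k^{-1/2}\langle\bar Y-\widehat m,\widehat\psi_k\rangle_N .$$

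Suppose that all $\widehat\eta_i$ are least squares fits from one linear space, as with the B-spline smoother of Cai and Hu (2026). Then $\bar Y-\widehat m$ is $\langle\cdot,\cdot\rangle_N$-orthogonal to that space, and $\widehat\psi_k$ belongs to it. Hence $\widehat\mu_k=0$. For other smoothers, $\widehat\mu_k$ must be kept in the expansion.

## 3. Asymptotic properties

Write $X_{nk}\prec a_n$ if $\max_{k\le\kappa_n}|X_{nk}|=\mathcal O_p(n^\epsilon a_n)$ for every $\epsilon>0$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$ or $k$. We use the following conditions.

(C1) $\|\widehat m-\widetilde m\|_\infty=o_p(n^{-1/2})$ and $\|\widehat G-\widetilde G\|_\infty=\mathcal O_p(n^{-1/2-\varrho})$ for some $\varrho>0$.

(C2) The gap $\delta_n=\min_{k\le\kappa_n}(\lambda_k-\lambda_{k+1})$ satisfies $\delta_n^{-1}=\mathcal O(n^\epsilon)$ for every $\epsilon>0$.

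(C3) The densities $f_k$ have a common Lipschitz constant $L$.

(C4) $n=\mathcal O(N^\theta)$ for some $\theta\in(0,1]$.

(C5) $\sum_k|\phi_k|_\varpi<\infty$ for some $\varpi\in(\theta/2,1]$, where $|g|_\varpi=\|g\|_\infty+\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\varpi$.

(C6) All scores and errors are mutually independent, the errors are identically distributed, $\sup_k\mathbb E\xi_{1k}^8<\infty$ and $\mathbb E\varepsilon_{11}^4<\infty$.

(C7) $K$ is a symmetric density on $[-1,1]$, and $0\le h=\mathcal O(n^{-t_1})$ for some $t_1>1/4$.

Except for (C2), each condition follows from its counterpart among Assumptions (A1)–(A7) of Cai and Hu (2026). Those assumptions also require:

- $xf_k(x)$ to be bounded and Hölder continuous, uniformly in $k$;
- score moments of order $r_1>\max\{8,2\theta/(2\varpi-\theta)\}$ and error moments of order $r_2>4+2\theta$;
- a twice continuously differentiable $K$, and $h\asymp n^{-t_1}$ with $t_1<\min\{(r_1-4)/(2r_1),1/3\}$.

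Condition (C2) is automatic for bounded $\kappa_n$. Their (A2) asks for distinct eigenvalues, $\lambda_k\asymp k^{-\tau}$ with $\tau>1$, and $\kappa_n=\mathcal O(\log n)$. It implies (C2) once the customary spacing condition $\lambda_k-\lambda_{k+1}\ge ck^{-\tau-1}$ is included; see Cai and Hall (2006), whom they cite for (A2), and Cai et al. (2026).

**Remark 1.** The sign convention and the boundedness of $\sigma$ are tacit in (A1)–(A7). Without the former, $\xi_{ik}$ cannot be distinguished from $-\xi_{ik}$. Some bound on $\sigma$ is needed because the scores use the raw data, whereas (A1) concerns only the smoothed curves.

Define

$$\zeta_{nk}(x)=\frac1n\sum_{i=1}^n\Big\{I(\xi_{ik}\le x)-F_k(x)+\xi_{ik}f_k(x)+\tfrac12(\xi_{ik}^2-1)xf_k(x)\Big\},$$

and let $\Sigma_k$ be the covariance function of one summand.

**Theorem 1.** *Assume (C1)–(C7). For each $n$, an extension of the probability space carries independent, centered, continuous Gaussian processes $\zeta_k$ with covariance functions $\Sigma_k$, not depending on $h$, such that*

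$$\sqrt n\,(\widehat F_{nk}-K_h*F_k+\widehat\mu_kf_k)=\zeta_k+R_{nk}$$

*and, for some $c>0$,*

$$\|R_{nk}\|_\infty+\|R_{nk}\|_2+\|\sqrt n\,\zeta_{nk}-\zeta_k\|_\infty\prec n^{-c}.$$

*The same holds for $\widetilde F_{nk}$, with the same $\zeta_k$ and with $0$ in place of $\widehat\mu_k$. In that case (C1) and (C4) are not needed.*

The first consequence contains Theorems 1 and 3 of Cai and Hu (2026), and their nonsmooth versions.

**Theorem 2.** *Fix $k$. Under (C3) and (C5)–(C7),*

$$\sqrt n\,\|\widetilde F_{nk}-F_k-\zeta_{nk}\|_\infty=o_p(1),\qquad \sqrt n\,(\widetilde F_{nk}-F_k)\xrightarrow{d}\zeta_k\ \text{ in }D(-\infty,\infty).$$

*If (C1) and (C4) also hold, both statements are true for $\widehat F_{nk}$, and*

$$\sup_{z\in\mathbb R}\Big|\mathbb P\big(\sqrt n\,\|\widehat F_{nk}-F_k\|_\infty\le z\big)-\mathbb P\big(\|\zeta_k\|_\infty\le z\big)\Big|\to0 .$$

The second consequence is a corrected form of their Theorem 4 and of its nonsmooth version.

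**Theorem 3.** *Assume (C1)–(C7) and $H_0$.*

*(a) If $\kappa_n\sqrt n\max_{k\le\kappa_n}|\widehat\mu_k|=o_p(1)$, then*

$$\sup_{z\in\mathbb R}\Big|\mathbb P(S_n\le z)-\mathbb P\Big(\max_{k\le\kappa_n}\|\zeta_k\|_\infty\le z\Big)\Big|\to0. \tag{3.3}$$

*The condition holds for least squares smoothers, including B-splines. It holds for any smoother if $\kappa_n$ is bounded or $\|\widehat m-\widetilde m\|_\infty=\mathcal O_p(n^{-1/2-\varrho})$.*

*(b) Let $\beta_n=n\sum_{k\le\kappa_n}\lambda_k\|K_h*F_k-F_k\|_2^2$. Then*

$$\sup_{z\in\mathbb R}\Big|\mathbb P(V_n\le z)-\mathbb P\Big(\sum_{k\le\kappa_n}\lambda_k\|\zeta_k\|_2^2\le z\Big)\Big|\to0 \tag{3.4}$$

*if and only if $\beta_n\to0$. This is the case if $h=0$, if $t_1>9/35$, or if $\sup_k\|f_k'\|_2<\infty$, as in the test of normality.*

Their Proposition 1 and the exact scope of their Theorem 2 follow by subtraction.

**Corollary 1.** *Under (C1)–(C7),*

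$$\max_{k\le\kappa_n}\sqrt n\,\big(\|\widetilde F_{nk}-\widetilde F^\dagger_{nk}\|_\infty+\|\widehat F_{nk}-\widehat F^\dagger_{nk}\|_\infty\big)=o_p(1).$$

*Moreover, $\max_{k\le\kappa_n}\sqrt n\,\|\widehat F_{nk}-\widetilde F_{nk}\|_\infty=o_p(1)$ if and only if $\sqrt n\max_{k\le\kappa_n}|\widehat\mu_k|=o_p(1)$.*

## 4. Counterexamples

This section is not used in the proofs. Each example satisfies (A1)–(A7) as printed and $H_0$, yet a conclusion of Theorem 4 of Cai and Hu (2026) fails.

Take $m=0$, $\sigma=0$, $N=n$, $\theta=\varpi=1$ and $r_1=9$. Use the trigonometric basis $u_1,u_2,\dots$ as eigenfunctions, with $\lambda_k\asymp k^{-6}$. Let $\widehat\eta_i$ interpolate the data linearly and be constant on $[0,1/N]$. Both errors in (A1) are then $\mathcal O_p(n^{-1})$. By (S.4) below, the Gaussian variables in (3.3) and (3.4) are $\mathcal O_p(\kappa_n)$ and $\mathcal O_p(1)$, respectively.

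**Example 1 (eigengaps).** We use an argument of Assouad's type. Given signs $\omega_j$, assign to $u_{2j-1}$ the eigenvalue $j^{-6}(1+\omega_je^{-j^2})$ and a normal score. Assign to $u_{2j}$ the eigenvalue $j^{-6}(1-\omega_je^{-j^2})$ and a standardized logistic score. Put $j_n=\lceil\log n\rceil$ and $\kappa_n=2j_n$.

Flipping $\omega_{j_n}$ switches $F_{\kappa_n}$ between two CDFs at uniform distance $d>0$. However, it only rescales $2n$ variables by factors $1+\mathcal O(e^{-j_n^2})$. The law of the data therefore moves by $\mathcal O(ne^{-j_n^2})=o(1)$ in total variation. Both score laws are symmetric, so the distance of $\widehat F_{n\kappa_n}$ from either is unaffected by the sign convention.

It follows that $\mathbb P(\|\widehat F_{n\kappa_n}-F_{\kappa_n}\|_\infty\ge d/2)$ has average at least $1/2-o(1)$ over independent uniform signs. By dominated convergence, it does not tend to zero for some fixed sign sequence. On this event $S_n\ge d\sqrt n/2$, so (3.3) fails. The same argument with the $L^2$ distance disproves (3.4), since $n\widehat\lambda_{\kappa_n}\to\infty$ in probability.

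**Example 2 (centering).** Take normal scores, $\lambda_k=k^{-6}$ and $\kappa_n=\lceil\log n\rceil$. Add $n^{-1/2}\kappa_n^{-1}u_{\kappa_n}$ to every $\widehat\eta_i$. This leaves $\widehat G$ unchanged and preserves (A1). By (S.5), $\sqrt n\,\widehat\mu_{\kappa_n}=-\kappa_n^2\{1+o_p(1)\}$. Theorem 1 gives $S_n\ge\kappa_n^2\{(2\pi)^{-1/2}+o_p(1)\}$, so (3.3) fails. By Corollary 1, their Theorem 2 fails too.

**Example 3 (integrated bias).** Put $a_j=2^{-11j}$ and consider the density

$$f(x)\propto\sum_{j\ge1}a_j\sin^2(\pi x/a_j)\,I(2^j\le|x|<2^{j+1}).$$

It is symmetric and Lipschitz, with a finite ninth moment. By (S.1) and (S.2), $xf(x)$ is bounded and $1/2$-Hölder. Give every score this law, standardized; the rescaling affects only constants.

Choose $j$ with $a_{j+1}<h\le a_j$. On $[2^j+h,2^{j+1}-h]$,

$$(K_h*F-F)(x)=Ca_j^2\sin(2\pi x/a_j)\int\{1-\cos(2\pi hu/a_j)\}K(u)\,du .$$

The integral is bounded away from zero because $2^{-11}<h/a_j\le1$. Hence $\|K_h*F-F\|_2^2\ge c\,2^ja_j^4\ge c\,h^{43/11}$. Assumption (A7) allows $h=n^{-t_1}$ with $1/4<t_1<11/43$. Then $\beta_n\to\infty$, and with $\lambda_k=k^{-6}$ Theorem 3(b) shows that (3.4) fails.

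## 5. Concluding Remark

To first order, estimating an FPC score from dense data affects its empirical CDF only through a location and a scale, provided that the scores are independent. Lemma S.1 proves this in one step. We do not claim that its exponent $5/9$, or the factor $\kappa_n$ in Theorem 3(a), is optimal. The verification of (C1) for particular smoothers, the estimation of critical values and the two-sample tests of Cai and Hu (2026) are not considered here.

## Supplementary Material

### S1. Preliminaries

Beyond elementary probability, we use four classical results.

(T1) *Symmetrization and contraction* (van der Vaart and Wellner (1996), Lemma 2.3.1; Ledoux and Talagrand (1991), Theorem 4.12). Let $\omega_i$ be independent random signs. For i.i.d. $X_i$ independent of the signs, and a countable class of bounded functions $g$,

$$\mathbb E\sup_g\Big|\sum_i\{g(X_i)-\mathbb Eg(X_i)\}\Big|^4\le2^4\,\mathbb E\sup_g\Big|\sum_i\omega_ig(X_i)\Big|^4 .$$

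For bounded $A\subset\mathbb R^n$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,

$$\mathbb E\sup_{a\in A}\Big|\sum_i\omega_i\varphi_i(a_i)\Big|^4\le2^4\,\mathbb E\sup_{a\in A}\Big|\sum_i\omega_ia_i\Big|^4 .$$

(T2) *Eigenpair bounds* (Bosq (2000), Lemmas 4.2 and 4.3). For $k\le\kappa_n$, one has $|\widehat\lambda_k-\lambda_k|\le\|\widehat G-G\|_\infty$ and $\|\widehat\psi_k-\psi_k\|_2\le2\sqrt2\,\|\widehat G-G\|_\infty/\delta_n$.

(T3) *Skorokhod embedding* (Billingsley (1995), Theorem 37.7). A random walk with centered steps distributed as $X$, where $\mathbb EX^4<\infty$, can be realized as $w(T_j)$. Here $w$ is a Brownian motion and the times $T_j$ have i.i.d. nonnegative increments, with $T_0=0$, $\mathbb ET_1=\mathbb EX^2$ and $\mathbb ET_1^2\le4\mathbb EX^4$.

(T4) *Log-concavity* (Borell (1974)). If $Z$ is a centered Gaussian element of a separable Banach space, then $z\mapsto\mathbb P(\|Z\|\le z)$ is log-concave.

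Condition (C2) gives $\kappa_n\le\lambda_1/\delta_n\prec1$ and $\lambda_k^{-1}\le\delta_n^{-1}\prec1$. Thus $|\psi_k|_\varpi\prec1$. By Markov's inequality, $\max_k\mathbb E|X_{nk}|\prec a_n$ implies $X_{nk}\prec a_n$. Uniformity in $k$ therefore comes with every moment bound, and we usually drop the index $k$. We write $g_1\approx g_2$ if $\|g_1-g_2\|_\infty\prec n^{-c}$ for some $c>0$.

Integrating $f(y)\ge f(x)-L|y-x|$ on either side of $x$, and using the eighth moment, gives

$$f(x)^2/(2L)\le\min\{F(x),1-F(x)\}\le C(1+|x|)^{-8}. \tag{S.1}$$

Let $|y-x|\le\epsilon(1+|x|)$ with $\epsilon\le1/2$. Taking the geometric mean of the Lipschitz bound and the bound from (S.1), and then integrating, we get

$$|f(y)-f(x)|\le\frac{C\epsilon^{1/2}}{(1+|x|)^{3/2}},\qquad |F(y)-F(x)-(y-x)f(x)|\le C\epsilon^{3/2}. \tag{S.2}$$

In particular, $|F(y)-F(x)|\le C\epsilon$. By (C4) and $\varpi>\theta/2$, Riemann sums satisfy

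$$|\langle g_1,g_2\rangle_N-\langle g_1,g_2\rangle|\le N^{-\varpi}|g_1|_\varpi|g_2|_\varpi\le Cn^{-1/2-c}|g_1|_\varpi|g_2|_\varpi. \tag{S.3}$$

Finally, let $\Lambda$ be the $1/3$-Hölder constant of a Brownian bridge. Lévy's midpoint construction gives $\Lambda\le\sum_{j\ge0}2^{-j/6}\max_{l\le2^j}|\gamma_{jl}|$ with independent standard normal $\gamma_{jl}$. So $\Lambda$ has all moments. Also $\mathbb P(\Lambda\le a)>0$ for every $a>0$, by the following observation.

(P) Suppose that an almost surely convergent series has independent nonnegative terms, each arbitrarily small with positive probability. Then its sum has the same property. Indeed, a remote tail is small with positive probability, and it is independent of the finitely many other terms.

### S2. Technical lemmas

**Lemma S.1.** *Let $(\xi_i,W_i)$, $1\le i\le n$, be i.i.d. Suppose that $\xi_1$ has CDF $F$ and a density that is bounded by $L$ and $L$-Lipschitz. Let $W_1$ be a centered element of a separable Hilbert space, independent of $\xi_1$, with $\mathbb E\|W_1\|^4\le\rho^4$, where $\rho=Mn^{-1/2}$ and $M\ge1$. Let $H_v$ be the empirical CDF of the variables $\xi_i+\langle v,W_i\rangle$. Then, with $C$ depending only on $L$,*

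$$\mathbb E\sup_{\|v\|\le1}\|H_v-H_0\|_\infty\le CM^2n^{-5/9}.$$

*Proof.* Put $J=\lceil n^{5/9}\rceil$ and $b=1/J\le\rho$. Using the ramp $\varphi(z)=\int_0^1I(z\le bu)\,du$, define

$$Q_v(x)=\frac1n\sum_i\varphi(\xi_i+\langle v,W_i\rangle-x),\qquad D(x)=\sup_{\|v\|\le1}|Q_v(x)-Q_0(x)| .$$

The function $x\mapsto\mathbb E\varphi(\xi_1-x)=\int_0^1F(x+bu)\,du$ has an $L$-Lipschitz derivative. Since $W_1$ is centered and independent of $\xi_1$, we get $|\mathbb E\{Q_v(x)-Q_0(x)\}|\le L\rho^2/2$ for $\|v\|\le1$.

Fix $x$. The $i$th term of $Q_v(x)-Q_0(x)$ vanishes unless $|\xi_i-x|\le b+\|W_i\|$. We may therefore replace $W_i$ by $W_i'=W_iI(|\xi_i-x|\le b+\|W_i\|)$. Independence gives $\mathbb E\|W_1'\|^2\le2L(b\rho^2+\rho^3)\le4L\rho^3$, so

$$\mathbb E\Big\|\sum_i\omega_iW_i'\Big\|^4\le3\,\mathbb E\Big(\sum_i\|W_i'\|^2\Big)^2\le3n\rho^4+48L^2n^2\rho^6\le CM^6/n .$$

Apply (T1) over a countable dense set of $v$, with $\varphi_i(a)=b\{\varphi(\xi_i-x+a)-\varphi(\xi_i-x)\}$ conditionally on the data. This yields

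$$\{\mathbb ED(x)^4\}^{1/4}\le\frac{L\rho^2}2+\frac4{nb}\Big(\frac{CM^6}n\Big)^{1/4}\le\frac{CM^2}{n^{5/4}b}.$$

Now choose $x_j$ with $F(x_j)=j/J$, where $x_0=-\infty$ and $x_J=\infty$. Let $D^*$ be the maximum of $D$ over the finite points among $x_j$ and $x_j-b$. There are at most $2J$ of them, so $\mathbb ED^*\le CM^2(nb)^{-5/4}\le CM^2n^{-5/9}$. Since $H_v(x)\le Q_v(x)\le H_v(x+b)$, for $x\in[x_{j-1},x_j]$ we have

$$H_0(x_{j-1}-b)-D^*\le H_v(x)\le H_0(x_j+b)+D^* .$$

Thus $\|H_v-H_0\|_\infty\le D^*+\max_j\Delta_j$, where $\Delta_j=H_0(x_j+b)-H_0(x_{j-1}-b)$. Each $n\Delta_j$ is binomial with mean at most $(1+2L)nb$, so $\mathbb E\exp(n\Delta_j)\le\exp(Cnb)$. Jensen's inequality gives $\mathbb E\max_j\Delta_j\le Cb+n^{-1}\log J\le Cb$. ∎

**Lemma S.2.** *Under (C1), (C2) and (C4)–(C6),*

$$\|\widehat\psi-\psi\|_\infty\prec n^{-1/2},\qquad \widehat\lambda/\lambda-\overline{\xi^2}\prec n^{-1/2-c},\qquad \langle\psi,\widehat\psi\rangle_N-1\prec n^{-1/2-c}.$$

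*Proof.* Let $G_n=n^{-1}\sum_i\chi_i\otimes\chi_i$. Expanding $\chi_i$ and using $\sum_l\|\phi_l\|_\infty<\infty$ term by term gives $\mathbb E\|G_n-G\|_\infty+\mathbb E\|\bar\chi\|_\infty\le Cn^{-1/2}$. Since $\widetilde G=G_n-\bar\chi\otimes\bar\chi$, (C1) yields $\|\widehat G-G_n\|_\infty\prec n^{-1/2-c}$. The first claim now follows from (T2) and the pointwise identity

$$\widehat\lambda(\widehat\psi-\psi)=(\widehat G-G)\widehat\psi+G(\widehat\psi-\psi)-(\widehat\lambda-\lambda)\psi .$$

Next, $1-\langle\widehat\psi,\psi\rangle=\|\widehat\psi-\psi\|_2^2/2\prec n^{-1}$, and

$$(\widehat\lambda-\lambda)\langle\widehat\psi,\psi\rangle=\langle(\widehat G-G)\widehat\psi,\psi\rangle .$$

Up to an error $\prec n^{-1/2-c}$, the right side equals $\langle(G_n-G)\psi,\psi\rangle=\lambda(\overline{\xi^2}-1)$. This is the second claim.

Finally, $\|\widehat\psi-G_n\widehat\psi/\widehat\lambda\|_\infty\prec n^{-1/2-c}$ and $|G_n\widehat\psi|_\varpi\le n^{-1}\sum_i|\chi_i|_\varpi^2\prec1$. By (S.3), $\langle\psi,\widehat\psi\rangle_N-\langle\psi,\widehat\psi\rangle\prec n^{-1/2-c}$, which gives the third claim. ∎

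Let $e_k(x)=n^{-1/2}\sum_i\{I(\xi_{ik}\le x)-F_k(x)\}$ be the empirical process of the true scores.

**Lemma S.3.** *Under (C2), (C3) and (C6), an extension of the probability space carries independent Brownian bridges $B_k$ with $\|e_k-B_k\circ F_k\|_\infty\prec n^{-1/6}$.*

*Proof.* We follow Brillinger (1969). By (T3), write $(j-\Gamma_j)/\sqrt n=w(T_j)$, where the $\Gamma_j$ are partial sums of standard exponential variables. Put $U_j=\Gamma_j/\Gamma_{n+1}$, so that $U_1,\dots,U_n$ are distributed as uniform order statistics. Kolmogorov's inequality, applied to $T_j-j/n$ and $\Gamma_j-j$, gives $\max_{j\le n+1}|T_j-U_j|\prec n^{-1/2}$. Exponential tails give $\max_j(U_{j+1}-U_j)\prec n^{-1}$.

For $u\in[U_j,U_{j+1})$, the uniform empirical process $(j-nu)/\sqrt n$ thus differs by $\prec n^{-1/2}$ from

$$\{j-(n+1)U_j\}/\sqrt n=w(T_j)-U_jw(T_{n+1}).$$

By the $1/3$-Hölder continuity of $w$ on $[0,2]$, this differs by $\prec n^{-1/6}$ from $B(u)=w(u)-uw(1)$, uniformly in $u$.

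For each $k$, draw $B_k$ from the conditional law of $B$ given $(U_1,\dots,U_n)$, evaluated at the ordered values of $F_k(\xi_{ik})$. Use independent randomization for different $k$. The $B_k$ are then independent by (C6). ∎

### S3. Proofs of the theorems

**Proof of Theorem 1.**

*Step 1: the Gaussian process.* Define

$$\mathcal Tg(x)=g(x)-f(x)\int g(y)\,dy-xf(x)\int yg(y)\,dy,\qquad \zeta=\mathcal T(B\circ F).$$

Since $\int e(y)\,dy=-\sqrt n\,\bar\xi$ and $\int ye(y)\,dy=-\sqrt n(\overline{\xi^2}-1)/2$, we have $\mathcal Te=\sqrt n\,\zeta_n$. The processes $e$ and $B\circ F$ have the same covariance, so $\zeta$ has covariance $\Sigma$. From $|B\circ F|\le\Lambda\min(F,1-F)^{1/3}$, (S.1) and (S.2),

$$|\zeta(x)|\le C\Lambda(1+|x|)^{-8/3},\qquad |\zeta(x+u)-\zeta(x)|\le C\Lambda|u|^{1/3}\quad(|u|\le1/2). \tag{S.4}$$

Both $\mathbb E|e(y)|$ and $\mathbb E|B(F(y))|$ are at most $C(1+|y|)^{-4}$. Splitting the integrals in $\mathcal T$ at $|y|=A=n^{1/24}$, Lemma S.3 gives

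$$\|\sqrt n\,\zeta_n-\zeta\|_\infty\prec A^2n^{-1/6}+A^{-2}=2n^{-1/12}.$$

*Step 2: the identity for the scores.* We have $\bar Y-\widehat m=\widetilde m-\widehat m+\sigma\bar\varepsilon$, with $\|\sigma\bar\varepsilon\|_N\prec n^{-1/2}$ and $\langle\sigma\bar\varepsilon,\psi\rangle_N\prec(nN)^{-1/2}$. Hence (C1) and Lemma S.2 give

$$\widehat\mu\prec n^{-1/2},\qquad \lambda^{1/2}\widehat\mu-\langle\widetilde m-\widehat m,\psi\rangle_N\prec n^{-1}. \tag{S.5}$$

Write $Y_i-m=\xi_i\phi+Z_i$. Then $Z_i=\sum_{l\ne k}\xi_{il}\phi_l+\sigma\varepsilon_i$ is centered and independent of $\xi_i$, and $\mathbb E\|Z_i\|_N^4\le C$. In the Hilbert space $(\mathbb R^N,\langle\cdot,\cdot\rangle_N)\oplus\mathbb R$, set

$$W_i=\big(n^{-1/2}Z_i,\ \langle Z_i,\psi\rangle_N\big),\qquad v=\frac{\big(\sqrt n(\widehat\psi-\psi),\ 1\big)}{\langle\phi,\widehat\psi\rangle_N}.$$

Then $X_i=\xi_i+\langle v,W_i\rangle$ equals $\langle Y_i-m,\widehat\psi\rangle_N/\langle\phi,\widehat\psi\rangle_N$. Therefore

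$$\widehat\xi_i=\frac{X_i-t}s,\qquad s=\frac{\widehat\lambda^{1/2}}{\langle\phi,\widehat\psi\rangle_N},\qquad t=\bar X-s\widehat\mu . \tag{S.6}$$

Since $\langle\phi_l,\psi\rangle=0$ for $l\ne k$, (S.3) shows that the signal part of $\langle Z_i,\psi\rangle_N$ has $L^4(\mathbb P)$ norm $\prec n^{-1/2}$. The noise part is an average of independent centered terms and has norm $\prec N^{-1/2}$. Thus $(\mathbb E\|W_i\|^4)^{1/4}\prec n^{-1/2}$ and $\|\bar W\|\prec n^{-1}$. Lemma S.2 and (S.5) give $\|v\|\prec1$ and

$$\sqrt n(s-1)\approx\sqrt n(\overline{\xi^2}-1)/2,\qquad \sqrt n\,t\approx\sqrt n(\bar\xi-\widehat\mu). \tag{S.7}$$

In particular, $|s-1|+|t|\prec n^{-1/2}$.

*Step 3: the uniform bound.* Apply Lemma S.1 to $n^\epsilon W_i$, for arbitrarily small $\epsilon>0$. With probability tending to one, $n^{-\epsilon}v$ lies in the unit ball for all $k\le\kappa_n$. Hence $\|H_v-H_0\|_\infty\prec n^{-5/9}$.

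Put $y=sx+t$, so that $\widehat F^\dagger_n(x)=H_v(y)$ by (S.6). By (S.2), $\sup_x|F(y)-F(x)|\prec n^{-1/2}$. Lemma S.3 and the Hölder continuity of $B$ then give $e(y)\approx e(x)$. Using (S.2) and (S.7),

$$\begin{aligned}\sqrt n\{\widehat F^\dagger_n(x)-F(x)\}&\approx e(y)+\sqrt n\{F(y)-F(x)\}\\&\approx e(x)+\sqrt n\{(s-1)x+t\}f(x)\\&\approx\sqrt n\,\zeta_n(x)-\sqrt n\,\widehat\mu f(x)\\&\approx\zeta(x)-\sqrt n\,\widehat\mu f(x).\end{aligned}$$

Convolve both ends with $K_h$. By (S.4), (S.5) and (C3), this changes the last line by $\prec h^{1/3}$. Therefore $\|R_n\|_\infty\prec n^{-c}$.

*Step 4: the $L^2$ bound.* By (S.6),

$$\|\widehat F_n^\dagger-H_0\|_1\le n^{-1}\sum_i|\widehat\xi_i-\xi_i|\prec n^{-1/2}.$$

Also $\mathbb E\|e\|_1+\mathbb E\|\zeta\|_1\le C$, and convolution with $K_h$ does not increase the $L^1$ norm. So $\|R_n\|_1\prec1$, and $\|R_n\|_2^2\le\|R_n\|_\infty\|R_n\|_1\prec n^{-c}$.

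For $\widetilde F_{nk}$, read $\eta_i$ for both $Y_i$ and $\widehat\eta_i$, and $\langle\cdot,\cdot\rangle$ for $\langle\cdot,\cdot\rangle_N$. The noise, Riemann sum and pre-smoothing errors vanish, so (C1) and (C4) are not used. ∎

To pass from the coupling to distribution functions, we need one more lemma. For $g=(g_k)_{k\le\kappa_n}$, write $\|g\|_S=\max_k\|g_k\|_\infty$ and $\|g\|_V^2=\sum_k\lambda_k\|g_k\|_2^2$.

**Lemma S.4.** *Let $\zeta=(\zeta_k)_{k\le\kappa_n}$ be as in Step 1. If $A_n=\|\zeta\|_S+o_p(1/\kappa_n)$, then the CDFs of $A_n$ and $\|\zeta\|_S$ differ by $o(1)$ uniformly. The same holds for $\|\zeta\|_V$, and for a single $\|\zeta_k\|_\infty$ with $k$ fixed, when the error is $o_p(1)$.*

*Proof.* Let $P_n$ be the CDF of the Gaussian norm in question. It suffices to show that $\sup_z\{P_n(z+\epsilon_n)-P_n(z)\}\to0$ for deterministic $\epsilon_n\ge0$ of the stated order.

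Fix $a>0$. By (S.4), $\|\zeta\|_S\le C\max_k\Lambda_k$ and $\|\zeta\|_V^2\le C\sum_{k\ge1}\lambda_k\Lambda_k^2$, with i.i.d. $\Lambda_k$. By (P), $\log\{1/P_n(a)\}$ is at most $C_a\kappa_n$ in the first case and at most $C_a$ in the others. For $z\ge2a$, (T4) gives

$$P_n(z+\epsilon_n)-P_n(z)\le\log\frac{P_n(z+\epsilon_n)}{P_n(z)}\le\frac{\epsilon_n}{z-a}\log\frac{P_n(z)}{P_n(a)}\le\frac{\epsilon_n}a\log\frac1{P_n(a)}\to0 .$$

For $z<2a$ and large $n$, the increment is at most $P_n(3a)$. Each of the three norms dominates a fixed norm of one fixed $\zeta_k$. Hence $\sup_nP_n(3a)\to0$ as $a\to0$, provided that $\zeta_k\not\equiv0$ almost surely.

To check this, take $x$ with $0<F_k(x)<1$. If $\Sigma_k(x,x)=0$, then $I(\xi_{1k}\le x)$ almost surely equals a polynomial in $\xi_{1k}$. That polynomial takes each of the values $0$ and $1$ infinitely often, which is impossible. ∎

**Proof of Theorem 2 and Corollary 1.** Symmetry of $K$ and (C3) give

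$$\sqrt n\,\|K_h*F_k-F_k\|_\infty\le L\sqrt n\,h^2\prec n^{-c}. \tag{S.8}$$

For Theorem 2, take $\kappa_n\equiv k$, so that (C2) holds. In the feasible case, (S.5) and (C1) give $\sqrt n\,\widehat\mu_k=o_p(1)$. The expansions follow from Theorem 1. Each normalized error is then uniformly within $o_p(1)$ of a process with the fixed law of $\zeta_k$, which gives weak convergence. Lemma S.4 gives the last assertion.

For Corollary 1, subtract the expansions in Theorem 1 and use (S.8). Note that $3/16\le\|f_k\|_\infty\le C$, by Chebyshev's inequality and (S.1). ∎

**Proof of Theorem 3.** (a) Theorem 1 and (S.8) give $S_n=\|\zeta\|_S+o_p(1/\kappa_n)$, so Lemma S.4 applies. The sufficient conditions follow from Section 2.2 and (S.5).

(b) By (S.3), the matrix $(\langle\psi_k,\psi_l\rangle_N)_{k,l\le\kappa_n}$ has operator norm $1+o(1)$. Therefore (S.5) and (C1) give

$$n\sum_{k\le\kappa_n}\lambda_k\widehat\mu_k^2\le Cn\|\widehat m-\widetilde m\|_\infty^2+o_p(1)=o_p(1).$$

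Let $d_k=\sqrt n(K_h*F_k-F_k)$, so that $\|d\|_V^2=\beta_n$. Since $\widehat\lambda_k/\lambda_k-1\prec n^{-1/2}$ and $\|f_k\|_2\le C$, Theorem 1 yields

$$V_n^{1/2}=\{1+o_p(1)\}\|\zeta+d\|_V+o_p(1).$$

By (S.4), $\mathbb E\|\zeta\|_V^4\le C$. If $\beta_n\to0$, then $V_n^{1/2}=\|\zeta\|_V+o_p(1)$, and Lemma S.4 gives (3.4).

Conversely, let $\beta_n\to\beta\in(0,\infty]$ along a subsequence. If $\beta=\infty$, then $V_n\to\infty$ in probability and (3.4) fails. If $\beta<\infty$, the variables $\|\zeta+d\|_V^2$ and $\|\zeta\|_V^2$ have bounded second moments, and their means differ by $\beta_n$. For a large fixed $A$, the difference $\mathbb E\min(V_n,A)-\mathbb E\min(\|\zeta\|_V^2,A)$ then stays away from zero, which contradicts (3.4).

It remains to check the sufficient conditions. The case $h=0$ is immediate. Taylor's formula gives $\|K_h*F-F\|_2\le h^2\|f'\|_2$, which settles the case $\sup_k\|f_k'\|_2<\infty$. In general,

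$$|K_h*F(x)-F(x)|\le\min\{Lh^2,\ \mathbb P(|\xi_1-x|\le h)\}.$$

Splitting at $|x|=A=h^{-1/9}$ gives $\|K_h*F-F\|_2^2\le C(h^4A+h^3A^{-8})\le Ch^{35/9}$, which settles the case $t_1>9/35$. ∎
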